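# A short proof of the consistency of isotonic smoothing splines under sequential designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency theorem of Tantiyaswasdikul and Woodroofe for isotonic smoothing splines is given a short, self-contained proof. The errors enter through a single martingale in a Sobolev space, and a second moment calculation replaces the uniform strong law on which the original argument depends. The characterization of the spline and its uniform consistency are obtained in a few more lines.

*Key words and phrases:* Isotonic regression; smoothing spline; sequential design; reproducing kernel; supermartingale.

## 1. Introduction

When an experimenter uses earlier responses to decide whether to record the next one, the recorded data are dependent, and limit theorems for independent samples no longer apply directly. Tantiyaswasdikul and Woodroofe (1994), hereafter TW, showed that the isotonic smoothing spline is strongly consistent in this setting, even if the errors have only two moments. Their proof orders the design points, sums by parts, and bounds an endpoint term by means of their algorithm for the spline. This reduces the problem to a strong law for the partial sums of the errors, uniform in the covariate, for whose proof they refer to Tantiyaswasdikul (1992). The proof below needs none of these steps, and it does not need the uniform strong law. It consists of the first order condition for a minimum, the Cauchy–Schwarz inequality, and the convergence of one nonnegative supermartingale.

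I know of no other proof of the sequential theorem. Pal and Woodroofe (2007) returned to the estimator and established asymptotic normality under regularity conditions. Bounds for kernel regression with adaptive sampling, such as those of Durand et al. (2017), assume sub-Gaussian errors. The closest method is that of Eggermont and LaRiccia (2006, Lemma 1 and Section 5), from whom I take the device of writing the error term as an inner product with a sum of reproducing kernels. They obtain sharper rates, for unconstrained splines, with more than two moments and an independent design whose density is bounded above and below. Their norm varies with the smoothing parameter, and they use empirical process theory both to bound the kernel sum almost surely and to compare their norm with its empirical version. Here the norm is held fixed. The kernel sum is then a martingale under every design, and the comparison of norms is an elementary deterministic inequality. The supermartingale argument is of the kind used by Robbins and Siegmund (1971).

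Section 2 contains two lemmas and the characterization of the spline. Section 3 contains the main result, Theorem 2, and the uniform consistency which follows from it. The three theorems are numbered as in TW, and no result of that paper is used.

## 2. Derivation

*A Sobolev space.* Fix $a<b$, put $C=2+b-a$, and write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the inner product and norm of $L_2[a,b]$. The absolutely continuous functions on $[a,b]$ with square integrable derivatives form a Hilbert space $H$ under
$$(f,h)_H=f(a)h(a)+(f',h')_2 .$$
Its nondecreasing members form a closed convex cone $H_+$. For $a\le x\le b$, the function $\kappa_x(t)=1+\min(x,t)-a$ equals $1$ at $a$, and its derivative is a.e. the indicator of $[a,x]$. Thus
$$(\kappa_x,h)_H=h(x)\quad\forall h\in H,\qquad \|\kappa_x\|_H^2=1+x-a\le C. \tag{1}$$

*The criterion function.* Given a finite Borel measure $\omega$ on $[a,b]$ of total mass $K>0$, a function $g\in L_2(\omega)$, and $\alpha>0$, put
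$$\psi(f)=\int (f-g)^2\,d\omega+\alpha\|f'\|_2^2,\qquad Q(h)=\int h^2\,d\omega+\alpha\|h'\|_2^2 .$$
The isotonic smoothing spline is the minimizer of $\psi$ over $H_+$.

**Lemma 1.** *A function $f\in H_+$ minimizes $\psi$ over $H_+$ if and only if*
$$\int (f-g)(f-u)\,d\omega+\alpha(f',f'-u')_2\le 0\qquad\forall u\in H_+ . \tag{2}$$

**Proof.** The segment $f+t(u-f)$, $0\le t\le1$, lies in $H_+$. Along it $\psi$ is a convex quadratic in $t$, so it is least at $t=0$ exactly when its slope there is nonnegative. That slope is $-2$ times the left side of (2). $\square$

**Lemma 2.** *For every $h\in H$, $\ \min(K,\alpha)\,\|h\|_H^2\le C\,Q(h)$.*

**Proof.** Let $t$ minimize $|h|$ over $[a,b]$, so that $Kh(t)^2\le\int h^2d\omega$. By the Cauchy–Schwarz inequality,
$$h(a)^2\le\big(|h(t)|+\sqrt{b-a}\,\|h'\|_2\big)^2\le(1+b-a)\big(h(t)^2+\|h'\|_2^2\big).$$
Hence $\|h\|_H^2\le C\big(h(t)^2+\|h'\|_2^2\big)$. Now multiply by $\min(K,\alpha)$. $\square$

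In particular, the spline exists and is unique. By (1) and Lemma 2, $Q^{1/2}$ is an equivalent Hilbert norm on $H$. Completing the square gives $\psi(f)=Q(f-s)+\text{constant}$ for some $s\in H$, so the spline is the projection of $s$ on $H_+$ in that norm (cf. Mammen and Thomas-Agnan, 1999).

*Characterization.* The next theorem is not needed in Section 3, but it follows quickly from Lemma 1. For $f\in H_+$, let $R(x)=\int_{[a,x]}(f-g)\,d\omega$; this is the function $F-G$ of TW.

**Theorem 1.** *A function $f\in H_+$ minimizes $\psi$ over $H_+$ if and only if $R(b)=0$ and $\alpha f'=\max(R,0)$ a.e.*

**Proof.** For $h\in H$, writing $h(x)=h(b)-\int_x^b h'$ and using Fubini's theorem gives $\int(f-g)h\,d\omega=R(b)h(b)-(R,h')_2$. So the left side of (2) is
$$R(b)\,[f(b)-u(b)]+(R-\alpha f',\,u'-f')_2 .$$
The real number $u(b)$ and the nonnegative function $v=\alpha u'\in L_2$ may be prescribed separately and at will. Therefore (2) holds if and only if $R(b)=0$ and $(R-\alpha f',v-\alpha f')_2\le0$ for all $v\ge0$. The last condition is the usual criterion for $\alpha f'$ to be the nonnegative function nearest to $R$ in $L_2$. By pointwise minimization, that function is $\max(R,0)$. $\square$

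## 3. Consistency under sequential designs

*A covariate model.* The pairs $(X_k,Y_k)$, $k\ge1$, are independent copies of $(X,Y)$, where $a\le X\le b$. Let $\mu(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $Y$ given $X=x$. As in the consistency theorems of TW, assume throughout that
$$\mu\in H_+,\qquad \tau^2=E\,\sigma^2(X)<\infty .$$
Put $\varepsilon_k=Y_k-\mu(X_k)$, and let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ pairs. A decision rule is a sequence of variables $\delta_k\in\{0,1\}$, each measurable with respect to $\sigma(\mathcal F_{k-1},X_k)$; the response $Y_k$ is recorded when $\delta_k=1$. Rules which use only the recorded responses, as in TW, are included.

Let $K_n=\delta_1+\dots+\delta_n$. For $\alpha_n>0$, let $m_n$ minimize
$$\sum_{k=1}^n\delta_k[f(X_k)-Y_k]^2+\alpha_n\|f'\|_2^2$$
over $f\in H_+$. When $K_n>0$, this is the criterion of Section 2 up to an additive constant. The measure $\omega$ counts the recorded covariates with multiplicity, $K=K_n$, and $g(x)$ is the average recorded response at $x$.

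Finally, let $Z_n=\sum_{k=1}^n\delta_k\varepsilon_k\kappa_{X_k}$. By (1),
$$\sum_{k=1}^n\delta_k\varepsilon_k\,h(X_k)=(Z_n,h)_H\qquad\forall h\in H. \tag{3}$$
This identity holds on each sample path, so $h$ may depend on the data.

**Lemma 3.** *For every decision rule and every $r>1$, $\ \|Z_n\|_H^2/n^r\to0$ a.s.*

**Proof.** By (1), each $\|Z_n\|_H$ is square integrable, and
$$\|Z_n\|_H^2\le\|Z_{n-1}\|_H^2+2\delta_nZ_{n-1}(X_n)\,\varepsilon_n+C\varepsilon_n^2 .$$
The middle term has mean zero given $\mathcal F_{n-1}$ and $X_n$. So $E(\|Z_n\|_H^2\mid\mathcal F_{n-1})\le\|Z_{n-1}\|_H^2+C\tau^2$, and $E\|Z_n\|_H^2\le C\tau^2n$. It follows that
$$W_n=\frac{\|Z_n\|_H^2}{n^r}+C\tau^2\sum_{k>n}\frac1{k^r}$$
is a nonnegative supermartingale with $EW_n\to0$. A nonnegative supermartingale converges a.s., and the limit here is $0$ by Fatou's lemma. $\square$

Below, $\alpha_n\asymp n^q$ means that $\alpha_n/n^q$ is bounded away from $0$ and $\infty$.

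**Theorem 2.** *Let $p>\frac12$, $1-p<q<p$, and $\alpha_n\asymp n^q$. Suppose that, with probability one, $K_n>n^p$ for all large $n$, or merely that $K_n\ge\alpha_n$ for all large $n$. Then*
$$\frac1{n^p}\sum_{k=1}^n\delta_k[m_n(X_k)-\mu(X_k)]^2\to0\quad\text{a.s.}$$

**Proof.** Take $n$ so large that $K_n\ge\alpha_n$, and put
$$h_n=m_n-\mu,\qquad Q_n=\sum_{k=1}^n\delta_kh_n(X_k)^2+\alpha_n\|h_n'\|_2^2 .$$
Apply (2) with $f=m_n$ and $u=\mu$, noting that $m_n(X_k)-Y_k=h_n(X_k)-\varepsilon_k$ and $m_n'=h_n'+\mu'$. Together with (3), the Cauchy–Schwarz inequality and Lemma 2, this gives
$$Q_n\le (Z_n,h_n)_H-\alpha_n(\mu',h_n')_2\le\big(\|Z_n\|_H+\alpha_n\|\mu'\|_2\big)\sqrt{CQ_n/\alpha_n}\,.$$
Therefore
$$Q_n\le 2C\left(\frac{\|Z_n\|_H^2}{\alpha_n}+\alpha_n\|\mu'\|_2^2\right). \tag{4}$$
The first term is $o(n^p)$ a.s., by Lemma 3 with $r=p+q>1$. The second is $o(n^p)$ because $q<p$. $\square$

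*Uniform consistency.* The proof of Theorem 2 used only the convexity of $H_+$. Monotonicity now serves to carry the bound from finitely many points to the intervals between them. For an interval $J$, let $K_n(J)=\sum_{k=1}^n\delta_kI\{X_k\in J\}$.

**Theorem 3.** *Let $p$, $q$ and $\alpha_n$ be as in Theorem 2, and suppose that $\liminf_n K_n(J)/n^p>0$ a.s. for each closed interval $J\subset[a,b]$ of positive length. Then, whenever $a<c<d<b$,*
$$\sup_{c\le x\le d}|m_n(x)-\mu(x)|\to0\quad\text{a.s.}$$

**Proof.** The choice $J=[a,b]$ shows that $K_n/\alpha_n\to\infty$ a.s., so Theorem 2 applies. Divide $[a,b]$ into consecutive closed intervals $J_1,\dots,J_N$ of equal length $\ell<\min(c-a,b-d)$, and let $t_i=t_{n,i}$ minimize $|h_n|$ over $J_i$. Then
$$h_n(t_i)^2\le\frac1{K_n(J_i)}\sum_{k=1}^n\delta_kh_n(X_k)^2\to0\quad\text{a.s.},$$
so that $\eta_n=\max_i|h_n(t_i)|\to0$ a.s. Each $x\in[c,d]$ lies in some $[t_i,t_{i+1}]$, and monotonicity gives
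$$m_n(t_i)-\mu(t_{i+1})\le h_n(x)\le m_n(t_{i+1})-\mu(t_i).$$
Hence
$$|h_n(x)|\le\eta_n+\mu(t_{i+1})-\mu(t_i)\le\eta_n+\sqrt{2\ell}\,\|\mu'\|_2 .$$
Let $n\to\infty$ and then $N\to\infty$. Only countably many null sets have been discarded. $\square$

**Remark.** If also $q>\frac12$, the convergence in Theorem 3 is uniform on all of $[a,b]$. Indeed, $\|h_n'\|_2^2\le Q_n/\alpha_n$ is then a.s. bounded, by (4) and Lemma 3 with $r=2q$. Since every point of $[a,b]$ is within $\ell$ of some $t_i$, one has $\sup_{[a,b]}|h_n|\le\eta_n+\sqrt\ell\,\|h_n'\|_2$, and the same two limits complete the argument.

## 4. References

Durand, A., O.-A. Maillard and J. Pineau (2017). Streaming kernel regression with provably adaptive mean, variance, and regularization. arXiv:1708.00768.

Eggermont, P.P.B. and V.N. LaRiccia (2006). Uniform error bounds for smoothing splines. In: *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51**, 220–237.

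Mammen, E. and C. Thomas-Agnan (1999). Smoothing splines and shape restrictions. *Scand. J. Statist.* **26**, 239–252.

Pal, J.K. and M. Woodroofe (2007). Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statist. Sinica* **17**, 1601–1616.

Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In: J.S. Rustagi, Ed., *Optimizing Methods in Statistics*, Academic Press, New York, 233–257.

Tantiyaswasdikul, C. (1992). Isotonic regression under sequential designs. Manuscript, as cited by TW.

Tantiyaswasdikul, C. and M.B. Woodroofe (1994). Isotonic smoothing splines under sequential designs. *J. Statist. Plann. Inference* **38**, 75–87.
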